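# Certificates for k-Line Center with Spare Cylinders: A Threshold at 2k

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agarwal, Procopiuc, and Varadarajan showed that every finite set $P\subset\mathbb R^d$ has a *certificate* of size $k^{O(k)}/\varepsilon^{O(d+k)}$: a subset such that any $k$ congruent cylinders covering it cover $P$ once their radius is multiplied by $1+\varepsilon$. We ask how many spare cylinders must be allowed in the final cover for the size to become polynomial in $k$ and $1/\varepsilon$. In the plane the answer is $(1-o(1))k$.

For every fixed $\delta>0$ and all large $k$, we construct a planar set in which any $\exp(\Omega((\log k/\log\log k)^2))$ points can be covered by $k$ strips of width $1$, although the whole set cannot be covered by $(2-\delta)k$ strips of width $1+(\log k)^{-24}$. In contrast, $k$ spare cylinders give certificates of size $O(k^3\varepsilon^{1-d}\log^3(k/\varepsilon))$ in every fixed dimension. We also show that the lower bound cannot be made exponential: in the plane, $\sqrt k$ spare strips give size $(k/\varepsilon)^{O(\sqrt k)}$ whenever $\varepsilon\ge2^{-\sqrt k}$.

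## 1 Introduction

**Problem statement and motivation.** The $k$-line center problem asks for $k$ cylinders of the smallest common radius that cover a point set $P$. The approximation scheme of Agarwal, Procopiuc, and Varadarajan [2] rests on a certificate whose size is independent of $|P|$ but exponential in $k$.

A standard way to avoid exponential dependence on $k$ in clustering is to allow extra clusters. We therefore study subsets $Q\subseteq P$ such that every cover of $Q$ by $k$ congruent cylinders becomes a cover of $P$ after we add $s$ *spare* cylinders of the same radius and multiply all radii by $1+\varepsilon$. Let $f_d(\varepsilon,k,s)$ be the worst-case size of the smallest such subset in $\mathbb R^d$. How large must $s$ be for this size to be polynomial?

**Previous results.** The bound of [2] is $f_d(\varepsilon,k,0)\le k^{O(k)}/\varepsilon^{O(d+k)}$. For two strips in the plane, Chung, Maheshwari, and Smid [4] construct certificates of size $O(1/\varepsilon^2)$ in linear time. Har-Peled [7] showed that small certificates do not exist for two slabs in $\mathbb R^3$. They can be recovered for bounded integer coordinates [6, 12]. Agarwal and Procopiuc [1] gave fast algorithms that use $O(k\log k)$ cylinders.

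Exponential lower bounds are known for related coresets, including weighted centers on a line [8] and $k$-center in trees [11]. Recursive examples of this kind adapt to strips, but spare strips defeat them. With $s$ spares they give only $\varepsilon^{-\Omega(k/s)}$ (Proposition 3.6), which is polynomial when $s$ is proportional to $k$. We know of no earlier superpolynomial lower bound in that range, and of no earlier polynomial upper bound for $s=k$.

**Our results and techniques.** Our main result (Theorem 3.5) is that for fixed $\delta\in(0,1)$, large $k$, $\varepsilon\le(\log k)^{-24}$, and $s\le(1-\delta)k$,
$$f_2(\varepsilon,k,s)\ \ge\ k^{\Omega(\log k/(\log\log k)^2)}.$$
The bound holds even if the cover of $P$ may be chosen afresh, without keeping any strip that covered $Q$. The range of $s$ is best possible, because $f_d(\varepsilon,k,k)=O(k^3\varepsilon^{1-d}\log^3(k/\varepsilon))$ for fixed $d$ (Theorem 4.2).

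Below the threshold, Theorem 4.5 gives
$$f_2(\varepsilon,k,s)\le(k/\varepsilon)^{O(k/s+\sqrt k+\log(1/\varepsilon))}\qquad(1\le s\le k).$$
Hence the size is $\varepsilon^{-\Theta(k/s)}$ when $k$ is large, $1\le s\le\sqrt k$, and $2^{-\sqrt k}\le\varepsilon\le1/k$.

The lower bound uses many small cells. In each cell, $t$ strips cover everything except a few holes of our choice, whereas covering the holes too takes almost $2t$ strips. Each hole contains deep binary trees. Long strips, shared by many cells, cover one branch at each level at negligible cost per cell. The curvature of the hole positions along a line of cells decides which branch is aligned, and few cells can have both branches aligned. As in the local decoding of Reed–Muller codes [13], a quadratic polynomial in $2m$ variables has $m^2$ curvatures that can be set independently. This makes the trees much deeper than $\log k$.

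Section 2 gives definitions, Section 3 the lower bounds, Section 4 the upper bounds, and Section 5 a consequence for streaming algorithms.

## 2 Preliminaries

Throughout, $d\ge2$ is fixed, $k\ge2$, $0<\varepsilon\le1/2$, and logarithms are binary. A *cylinder* of radius $r>0$ consists of the points within distance $r$ of a line. Its *$\varepsilon$-enlargement* has the same axis and radius $(1+\varepsilon)r$. A planar cylinder is a *strip* of width $2r$. A *band of height $w$* is a strip of the form $\{|y-ax-b|\le w/2\}$.

**Definition 2.1** A family of $k$ cylinders of a common radius is *bad* for $P$ if there is no way to add $s$ cylinders of that radius so that the $\varepsilon$-enlargements of all $k+s$ cover $P$. A subset $Q\subseteq P$ is an *$(\varepsilon,k,s)$-certificate* if no bad family covers it.

We use the net theorem [3, 9]: for a probability measure and a range space of VC-dimension $v$, some set of $O((v/\eta)\log(1/\eta))$ points of the support meets every range of measure at least $\eta$. Unions of $k$ cylinders, and their complements, have VC-dimension $O(k\log k)$. The dual range space of single cylinders has VC-dimension $O(1)$.

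## 3 Nonexistence of Small Certificates

We begin with a single cell.

**Lemma 3.1** *Let $t\ge2$ and $C\ge1$ be integers, and let $\varepsilon=1/(32C)$. There is a finite set $G$ of horizontal segments, called nodes, that includes distinguished nodes $g(e,c)$ for $e\in E$ and $c\in[C]$, where $|E|=t(t-1)$. The $x$-projection of $g(e,c)$ depends only on $e$, and the following hold.*

*(a) For each $c$, some $t$ bands of height $1$ cover all nodes except the nodes $g(e,c)$, $e\in E$.*

*(b) Any family of bands of height at most $1+2\varepsilon$ that meets every node has at least $2t-5$ members.*

**Proof:** Take $t$ generic lines $\ell_i$, so that three crossing points are collinear only if they lie on one $\ell_i$. Dilate the arrangement by a large factor $\Lambda$.

Let $E$ consist of the ordered pairs $e=(i,j)$ with $i\ne j$. Define $x_e$ by $\ell_i(x_e)-\ell_j(x_e)=1+12\varepsilon$, and let $y_e$ be the average of these two heights. For $-3C\le c\le3C$, let $g(e,c)$ have length $1/\Lambda$ and center $(x_e,y_e+8\varepsilon c)$. These nodes form a *ladder* of height $3/2$. The ladders $(i,j)$ and $(j,i)$ form a *junction*, which stays within bounded distance of $\ell_i\cap\ell_j$ as $\Lambda\to\infty$.

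For (a), take the bands of height $1$ centered on the lines and raise them by $8\varepsilon c\le1/4$. Bands $i$ and $j$ then contain in their interiors all node centers of ladder $e$ except that of $g(e,c)$. For large $\Lambda$ they contain those nodes entirely.

For (b), say that a band *follows* $\ell_i$ if it meets two junctions on $\ell_i$. For large $\Lambda$, such a band meets no junction off $\ell_i$, and its slope is within $o(1)$ of that of $\ell_i$. Any other band, which we call *stray*, meets at most two junctions.

Suppose that $\ell_i$ and $\ell_j$ each have at most one follower and that no stray band meets their junction. A single follower cannot meet all nodes of a ladder. So both followers exist, and in each of the two ladders they meet equal or consecutive nodes. The difference of their center lines therefore has absolute value at most $1+10\varepsilon+o(1)$ at both $x_{(i,j)}$ and $x_{(j,i)}$. But by the slope estimate it changes by $2+24\varepsilon-o(1)$ between these abscissas, a contradiction.

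Thus, if $a$ lines have at most one follower, the number of bands is at least $2(t-a)+\frac12\binom a2\ge2t-5$. □

**The point set.** Fix $t\ge4$, let $m$ be a sufficiently large multiple of $t$, and let $W\ge1$ be an integer. Put
$$h=m^2,\qquad \rho=m^7,\qquad M=m^8,\qquad D=m^{11},\qquad R=hD^2=m^{24}.$$
Apply Lemma 3.1 with $C=2R$, so that $\varepsilon=1/(64R)$.

Let $\Pi=[D]^m\times[D]^m\times[W]$, with elements $p=(\xi,\xi',\omega)$. Number the pairs $(a,b)\in[m]^2$ as $j=1,\dots,h$ in decreasing order of $a+mb$. For the $j$th pair, let $q_j(p)=\xi_a\xi'_b$, and let $u_j$ be the vector with $\xi_a=\xi'_b=1$ and all other coordinates zero.

A *$j$-track* is a nonempty set $\Pi\cap\{p+\tau u_j:\tau\in\mathbb Z\}$. There are at most $2|\Pi|/D$ of them, each with at most $D$ elements. Along a $j$-track,
$$q_j-\tau^2\ \text{ and every }q_i\text{ with }i\ne j\text{ are affine functions of }\tau.\tag{1}$$

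For each $p\in\Pi$ we build a *bundle* of $R$ *cells* $(p,r)$, $r\in[R]$. There are $n=R|\Pi|$ cells in all. Each cell is a copy of $G$ whose nodes carry labeled *sites*. In cell $(p,r)$:

- A distinguished node $g(e,c)$ has $R/t^2$ *test sites*, labeled $(\mathrm{test},p,e,c-r,\mu)$ for $\mu\in[R/t^2]$. It also has $M$ *tree sites*, labeled $(\mathrm{tree},e,c,\mu)$ for $\mu\in[M]$.
- Every other node has $R/t^2$ test sites, with labels used nowhere else.

For each label $\lambda$, choose $x_\lambda$ in the interior of the common $x$-projection of the nodes that carry it. Make these numbers linearly independent over $\mathbb Q$.

We use four scales $\gamma,K,X,T$, each sufficiently large in terms of everything chosen before it. After $K$, choose a linear map $\varphi:\mathbb R^{2m+1}\to\mathbb R^2$ such that:

- $\varphi(u_j)$ has slope $1/L_j$, where $L_h\ge2$ and $L_j\ge KL_{j+1}$;
- every nonzero vector of $\Pi-\Pi$ has an image with nonzero $y$-coordinate;
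- any two independent vectors of $\Pi-\Pi$ have independent images.

To obtain $\varphi$, send the unit vectors of $\xi_a$ and $\xi'_b$ to $((2K)^a,0)$ and $(0,(2K)^{-mb})$, send that of $\omega$ to $0$, and perturb generically.

Consider a site with label $\lambda$ on a node of height $y_g$ in cell $(p,r)$. A test site contributes the point with *local coordinates* $(Xx_\lambda,\ \gamma r+y_g)$. A tree site contributes the $2^h$ *leaves*
$$\Big(Xx_\lambda+\gamma\sum_{i=1}^h z_iL_iq_i(p),\ \ \gamma r+y_g\Big),\qquad z\in\{0,1\}^h.$$
We call $z$ the *index* of the leaf. For large $X$, all these points lie on the corresponding node of $G$, stretched horizontally by $X$ and raised by $\gamma r$.

Finally, translate bundle $p$ by
$$A(p)=T^2\varphi(p)+T\cdot(F(p),0).$$
Here $F$ is a fixed generic linear combination of the quadratic forms $\omega^2$, $(\sum_a\xi_a-\sum_b\xi'_b)^2$, $\xi_a\xi_{a'}$ for $a\ne a'$, and $\xi'_b\xi'_{b'}$ for $b\ne b'$. The common zeros of these forms are the multiples of the vectors $u_j$. So $F$ vanishes on those multiples and on no other vector of $\Pi-\Pi$.

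Let $P$ be the resulting set. A strip *meets* a site, cell, or bundle if it contains one of its points in $P$. It is *local* to a cell if it meets two sites of that cell.

**Lemma 3.2** *Let $\sigma$ be a strip of width at most $1+\varepsilon$.*

*(i) If $\sigma$ is local to a cell, it meets no other cell and has height at most $1+2\varepsilon$.*

*(ii) If $\sigma$ is local to no cell, the sites it meets carry at most two labels.*

*(iii) Suppose that $\sigma$ contains three or more leaves with a common label, lying in distinct bundles. Then these bundles lie on a $j$-track for some $j$, and on these leaves $r-z_jq_j(p)$ is an affine function of $\tau$.*

*(iv) Conversely, a set of points from the bundles of a $j$-track lies in a strip of width $1$ if its local coordinates satisfy $|y-x/L_j-\alpha-\beta\tau|\le1/4$ for some $\alpha,\beta$.*

**Proof:** First let $T\to\infty$, noting that local coordinates do not depend on $T$. A strip meeting two bundles has absolute slope at least some $a_0>0$ that depends only on $\varphi$.

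Consider three distinct elements of $\Pi$ that are not on a track. If they are not collinear, their images under $A$ span a triangle of area $\Theta(T^4)$. If they are collinear in a direction $v$, the area is $\Theta(T^3)$, because $F(v)$ and the $y$-coordinate of $\varphi(v)$ are nonzero. The diameter is $O(T^2)$, so the triangle has width $\Omega(T)$. Hence, if $\sigma$ meets at least three bundles, they all lie on one track.

Along a $j$-track, $A(p+\tau u_j)=A(p)+\tau V$, where $|V_x|\to\infty$ and $V_y/V_x\to1/L_j$. Take $A(p)$ as the origin, and consider the line with intercept $\alpha$ and slope $(V_y+\beta)/V_x$. For bounded $\beta$, a point of bundle $\tau$ with local coordinates $(x,y)$ has signed vertical distance
$$y-x/L_j-\alpha-\beta\tau+o(1)$$
from this line. There are only finitely many subsets of $P$, so (iv) follows.

The axis of any strip meeting two bundles of the track has this form with $\beta$ bounded. For three points at positions $\tau_1<\tau_2<\tau_3$, write
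$$\Delta[f]=(\tau_3-\tau_2)f_1-(\tau_3-\tau_1)f_2+(\tau_2-\tau_1)f_3.$$
This vanishes exactly when $f$ is affine in $\tau$. If the three points lie in $\sigma$, then
$$|\Delta[y-x/L_j]|\le2D.\tag{2}$$

(i) Sites of one cell have distinct labels. A local strip therefore has slope $O(1/X)$ and rises by $O(1)$ across its bundle, with constants depending only on $G$ and the $x_\lambda$. For large $\gamma$ it meets no other cell of the bundle. For large $X$ its absolute slope is below $a_0$ and its height is at most $1+2\varepsilon$.

(ii) Suppose that $\sigma$ meets three sites with distinct labels. If it meets only one bundle, these sites have distinct values of $r$. The map $(x,y)\mapsto(x/X,y/\gamma)$ sends the three points arbitrarily close to the points $(x_\lambda,r)$, and sends $\sigma$ to a strip of width at most $2/\gamma$. The points $(x_\lambda,r)$ are not collinear, by rational independence, so this is impossible.

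If $\sigma$ meets several bundles, its absolute slope is at least $a_0$. Its horizontal extent inside a bundle is then bounded independently of $X$, so it meets only one label there. The three sites thus lie in distinct bundles. Since $\Delta[x_\lambda]\ne0$, inequality (2) fails for large $X$.

(iii) For any three of the leaves, $x_\lambda$ and $y_g$ cancel in (2), which gives
$$\Big|\Delta[r-z_jq_j]-\sum_{i\ne j}\frac{L_i}{L_j}\Delta[z_iq_i]\Big|\le\frac{2D}\gamma\le\frac14.$$
Each $\Delta[\cdot]$ here is an integer of absolute value at most $4DR$. For large $K$, the first nonzero term with $i<j$ would dominate all the others, so there is no such term. The terms with $i>j$ total less than $1/4$ in absolute value. Hence $\Delta[r-z_jq_j]=0$. □

For $\zeta\in\{0,1\}^h$, let $U_\zeta$ be the set of all leaves with index $\zeta$. These sets are pairwise disjoint, since $q_i\ge1$ and the $L_i$ decrease rapidly.

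**Lemma 3.3** *For every $\zeta$, the set $P\setminus U_\zeta$ can be covered by $(t+2)n$ strips of width $1$.*

**Proof:** Put $w(p)=\sum_i(1-\zeta_i)q_i(p)\in[0,R]$. In cell $(p,r)$ use the $t$ bands of Lemma 3.1(a) with
$$c=r-w(p)+R\in[2R].$$
Only the sites on the nodes $g(e,c)$ remain. Since $c-r$ is constant within a bundle, the remaining test sites of the bundle carry at most $R$ labels. Sites with the same test label lie on a vertical line. Thus $n$ more strips cover all test sites.

Now fix a tree label, a level $j$, and a $j$-track. Consider the remaining leaves with this label on this track whose index first differs from $\zeta$ at position $j$. They have $r=c+w(p)-R$ with $c$ fixed, so
$$y-\frac x{L_j}=\text{const}+\gamma\big(w(p)-(1-\zeta_j)q_j(p)\big)-\gamma\sum_{i<j}\zeta_i\frac{L_i}{L_j}q_i(p)-\gamma\sum_{i>j}z_i\frac{L_i}{L_j}q_i(p).$$
The last term has absolute value at most $1/4$ for large $K$. The rest does not involve $q_j$, so it is affine in $\tau$ by (1). By Lemma 3.2(iv), one strip covers these leaves.

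The number of such strips is at most $t^2\cdot2R\cdot M\cdot h\cdot2|\Pi|/D=4t^2n/m\le n$. □

**Lemma 3.4** *Every cover of $P$ by strips of width at most $1+\varepsilon$ has at least $(2t-7)n$ members.*

**Proof:** We may assume that the cover has at most $2tn$ strips. Call a cell *deficient* if fewer than $2t-5$ strips are local to it. We show that at most $n/t$ cells are deficient. By Lemma 3.2(i), the cover then has at least $(2t-5)(1-1/t)n\ge(2t-7)n$ strips.

By Lemmas 3.1(b) and 3.2(i), each deficient cell has a node none of whose sites is met by a local strip. Choose one such node in each deficient cell. We count the deficient cells in three groups.

*Unpopular cells.* Put $\kappa=12t^4$. If the chosen node of $(p,r)$ is a distinguished node $g(e,c)$, give the cell the *type* $(p,e,c-r)$. Call the cell *popular* if at least $R/\kappa$ deficient cells have its type. All other deficient cells, including those without a type, are unpopular.

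Among the test sites on the chosen nodes of unpopular cells, each label occurs at most $R/\kappa$ times. By Lemma 3.2(ii), a strip of the cover meets at most $2R/\kappa$ of these sites. So the number of unpopular cells is at most
$$\frac{2tn\cdot2R/\kappa}{R/t^2}=\frac n{3t}.$$
A bundle has at most $\kappa$ popular types. Hence at most $\kappa$ of its popular cells choose any given node $g(e,c)$.

*Ambiguous cells.* Fix a node $g(e,c)$, a level $j$, and a $j$-track. Let $H$ be the set of pairs $(\tau,r)$ of the popular cells on this track that choose this node. Then $|H|\le\kappa D$. For $\beta\in\{0,1\}$, a *$\beta$-curve* is a graph $r=\beta\tau^2+\alpha_1\tau+\alpha_0$. It is *rich* if it contains at least $\rho$ points of $H$.

Two curves with the same $\beta$ share at most one point. So any $\nu\le\rho$ rich $\beta$-curves contain at least $\nu\rho/2$ points of $H$. As $\rho^2>2\kappa D$, there are at most $2|H|/\rho$ rich $\beta$-curves. A $0$-curve and a $1$-curve share at most two points. The number of points of $H$ on rich curves of both kinds is therefore at most
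$$8|H|^2/\rho^2\le8\kappa|H|/m^3.$$
Call a popular cell *ambiguous* if it lies on rich curves of both kinds at some level. Summing over nodes, tracks, and the $m^2$ levels shows that at most $8\kappa n/m\le n/(3t)$ cells are ambiguous.

*The remaining cells.* For each remaining deficient cell, choose $z\in\{0,1\}^h$ so that at every level $j$ the cell lies on no rich $z_j$-curve. Mark the leaf with index $z$ in each of the $M$ tree sites of its chosen node.

Suppose that a strip contains $2\kappa\rho$ marked leaves with the same label. Then $2\rho$ of them lie in distinct bundles, and Lemma 3.2(iii) applies with some level $j$. At least $\rho$ of these leaves have the same bit $z_j$. By (1), their cells lie on one $z_j$-curve. That curve is rich, contrary to the choice of $z$.

By Lemma 3.2(ii), each strip of the cover thus contains at most $4\kappa\rho$ marked leaves. The number of remaining cells is at most $2tn\cdot4\kappa\rho/M\le n/(3t)$. □

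Given $\delta$, fix $t$ with $(2t-7)/(t+4)>2-\delta$. Given a large $k$, let $m$ be the largest multiple of $t$ with $t(t+2)RD^{2m}\le k$, and put $W=\lfloor k/((t+2)RD^{2m})\rfloor\ge t$. Then
$$(t+2)n\le k\le(t+4)n,\qquad m=\Theta(\log k/\log\log k),\qquad 64R\le(\log k)^{24}.$$
A set of fewer than $2^h$ points misses some $U_\zeta$. Lemmas 3.3 and 3.4 now give our main result.

**Theorem 3.5** *For every $\delta\in(0,1)$ and all sufficiently large $k$, there are a planar set $P$ with $\log|P|=O(\log^2k)$ and pairwise disjoint subsets $U_1,\dots,U_N$, where $N=\exp(\Omega((\log k/\log\log k)^2))$, such that:*

*(a) each $P\setminus U_i$, and hence every subset of fewer than $N$ points, can be covered by $k$ strips of width $1$;*

*(b) every cover of $P$ by strips of width $1+(\log k)^{-24}$ has more than $(2-\delta)k$ members.*

*In particular, $f_2(\varepsilon,k,s)\ge N$ whenever $\varepsilon\le(\log k)^{-24}$ and $s\le(1-\delta)k$.*

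When there are few spares, a standard Cantor-type example gives a larger bound.

**Proposition 3.6** $f_2(\varepsilon,k,s)\ge\lfloor1/\varepsilon\rfloor^{\lfloor k/(4s+2)\rfloor}$.

**Proof:** Let $B=\lfloor1/\varepsilon\rfloor$, $h=\lfloor k/(4s+2)\rfloor$, and $S=\{\sum_{i=0}^{h-1}a_i(4B)^i: a_i\in\{0,\dots,B-1\}\}$. Fix $x\in S$. The elements on one side of $x$ whose highest differing digit is $i$ fit in an interval of length $B(4B)^i$, at distance at least $\frac34(4B)^i$ from $x$. So $2h$ intervals cover $S\setminus\{x\}$ and still miss $x$ when scaled by $1+\varepsilon$ about their centers.

Place $2s+1$ horizontal copies of $S$ at distinct heights, so that no line meets three copies. Suppose that $Q$ omits a point from every copy. Realize each of the corresponding intervals as the intersection of its copy's line with a strip of a common radius $r$. This covers $Q$ with at most $k$ strips. For small $r$ the strips are nearly horizontal and their enlargements miss all $2s+1$ omitted points. Each spare covers at most two of these points. A certificate must therefore contain a whole copy. □

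## 4 Small Certificates with Spare Cylinders

Both upper bounds start from the following lemma. The combination of duality with nets is standard; see [11] for a recent use with coresets. The passage to thin rows is taken from [2].

**Lemma 4.1** *There is a number $K=O(\varepsilon^{1-d}k\log k)$ with the following property. For every $0<\eta\le1/4$ and every finite $P\subset\mathbb R^d$, either $P$ has an $(\varepsilon,k,s)$-certificate of size $O(\eta^{-1}k\log k\log(1/\eta))$, or there are a finitely supported distribution on bad families and a partition of $P$ into at most $K$ rows, each with an associated line, such that:*

*(a) each point is missed by a random family with probability at most $\eta$;*

*(b) each point is within $\varepsilon r/8$ of its row's line, for every radius $r$ in the support.*

**Proof:** Suppose there is no such certificate. For any measure on $P$, take an $(\eta/2)$-net for complements of unions of $k$ cylinders. Some bad family covers this net, and so misses measure at most $\eta/2$. Families have finitely many traces on $P$, so the minimax theorem gives a finitely supported distribution on bad families that misses each point with probability at most $\eta/2$.

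Let $r_0$ be a median of the radius. Conditioning on either $r\le r_0$ or $r\ge r_0$ gives (a). Under the first condition, a random cylinder of a random family contains any given point with probability at least $1/(2k)$. A net in the dual range space then covers $P$ by $O(k\log k)$ cylinders of radius at most $r_0$. Replace each by $O(\varepsilon^{1-d})$ parallel lines, so that every point is within $\varepsilon r_0/8$ of a line. This defines the rows. Use the distribution conditioned on $r\ge r_0$. □

**Theorem 4.2** *For fixed $d$, $f_d(\varepsilon,k,k)=O(k^3\varepsilon^{1-d}\log^3(k/\varepsilon))$.*

**Proof:** Apply Lemma 4.1 with $s=k$ and $\eta=1/(5(k+1)K)$. We rule out its second alternative.

Order each row by projection onto its line. A family *spans* a point if the point lies weakly between two points of its row, possibly equal, that belong to one cylinder of the family. By (b) and convexity, spanned points lie in the $\varepsilon$-enlargement. The other points form at most $k+1$ runs in each row, with at most $2(k+1)K$ ends in all.

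Draw two families independently. With probability at least $1-4(k+1)K\eta>0$, each covers all ends of the other's runs. If two runs intersect, one contains an end of the other. Since covered points are spanned, no run of the first family then meets a run of the second. So every point is spanned by one of the two families, and the one with the larger radius is not bad. This is a contradiction. □

For the rest of this section let $d=2$ and $1\le s\le k$. Put
$$\Lambda=100/\varepsilon,\qquad B=32(k+1)(\lceil4\Lambda/\varepsilon\rceil+1),\qquad h=\lceil c_0(k/s+s+\log(kK))\rceil,$$
where $c_0$ is a large constant. Suppose that the second alternative of Lemma 4.1 holds with $\eta=1/(40KB^{2h})$. We show that some family in the support would need more than $k$ strips.

**Holes.** Given a bad family of radius $r$, repeatedly choose a point outside the current enlarged strips, and add ten strips covering everything within $10r$ of its row's line. Since the family is bad, this produces $\lfloor s/10\rfloor+1$ points, called *holes*.

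Exchange the axes if necessary and condition on an event of probability at least $1/2$. We may then retain the same number $s'\in[s/20,s]$ of holes from every family, all on rows of absolute slope at most $1$. Each point is now missed with probability at most $2\eta$.

Project every point onto its row's line. When discussing a given family, use $(1+\varepsilon/8)r$ as the unit of length. Covered points are then within distance $1$ of an axis, and holes are farther than $1+\varepsilon/2$ from all $k$ axes. Of any two holes, the later is farther than $9$ from the line of the earlier.

For a hole with abscissa $x$ and a strip of its family, let $f(v)$ be the signed distance from the strip's axis to the point with abscissa $v$ on the hole's line. The function $f$ is affine; let $\theta$ be the absolute value of its slope. If $|f(v)|\le1$ and $|f(v')|\le1$, then
$$\theta|v-x|>\varepsilon/2\qquad\text{and}\qquad\theta|v-v'|\le2.\tag{3}$$

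**Blocks.** Let $\pi$ be the distribution of a uniformly chosen hole of a random family. Sort $P$ by abscissa, and assign its points consecutive half-open subintervals of $[0,1)$ of lengths $\pi(p)$. Give each hole a uniformly random *position* in its interval. The position of a random hole is then uniform in $[0,1)$.

A *block* is a $B$-adic interval of depth at most $2h$. A point *belongs* to every block that its interval meets. The *span* of a block $X$ is the convex hull of the abscissas of its points, and $|X|$ denotes the length of the span. The spans of the children of a block have disjoint interiors.

For each block and each row present in it, fix a representative point. With probability at least $0.9$, a random family covers all of these at most $2KB^{2h}$ representatives. For such a family, every block containing a hole has a span of positive length.

Fix a block $X$ and a row, and consider the children of $X$ in which the row is present. Call the following ones *exposed*, taking all candidates if there are fewer than $B/32$:

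- the $B/32$ longest;
- the rightmost $B/32$ of those children $Y$ whose span is within $\Lambda|Y|$ of the left end of the span of $X$;
- the leftmost $B/32$ of those within $\Lambda|Y|$ of the right end.

A *stage* of a position is a triple $X\supset Y\supset Z$ of blocks containing it, at depths $2a,2a+1,2a+2$. The stage is *good* for a row if neither $Y$ nor $Z$ is exposed for that row.

For a uniform position and a fixed row, each stage fails with probability less than $1/4$, conditionally on the earlier stages. So fewer than $h/2$ stages are good with probability at most $e^{-h/8}$. Take a union bound over the $K$ rows and $s'$ holes. We can then fix a family and positions such that all representatives are covered and every hole has at least $h/2$ good stages for its own row.

**Lemma 4.3** *At a good stage of a hole, the span of $Z$ is farther than $\Lambda|Z|$ from both ends of the span of $Y$. Moreover, one can choose a child $J(X)$ of every block $X$ of depth less than $2h$ so that, for at least $s'h/128$ pairs of a hole and a good stage, $|J(X)|\ge|Y|$ and some strip satisfies $|f|\le1$ on the whole span of $J(X)$.*

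**Proof:** Suppose that $Z$ is within $\Lambda|Z|$ of the left end of $Y$, which we take as the origin. Since $Z$ is not exposed, $B/32$ children farther to the right have the same property and contain the hole's row. Their left ends are positive, are at least $x$, and grow by successive factors of at least $1+1/\Lambda$. By the choice of $B$, their representatives include $k+1$ with successive ratios at least $1+4/\varepsilon$. Two of these, $v<v'$, lie in one strip. Then $v'-v\ge(4/\varepsilon)(v-x)$, contradicting (3). The right end is symmetric.

Since $Y$ is not exposed, at least $B/32$ children of $X$ contain the row and are at least as long as $Y$. Each has a covered representative. At most $4k$ of their spans contain an endpoint of one of the $k$ intervals $\{|f|\le1\}$, and each of the other spans lies inside one such interval. A uniformly random child therefore works with probability at least $1/64$. Choose every $J(X)$ at random and take expectations. □

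For each pair counted in Lemma 4.3, *assign* one such strip to the hole. By (3), it satisfies
$$\frac{\varepsilon}{2|X|}<\theta\le\frac2{|Y|}\le\frac1{\Lambda|Z|}.\tag{4}$$
So $\theta$ grows by a factor of more than $\varepsilon\Lambda/2=50$ from one assigned stage of a hole to the next. The strips assigned to a hole are thus distinct, and only $O(1)$ of them have $\theta$ within a constant factor of any given number.

**Lemma 4.4** *Any two holes have $O(1)$ assigned strips in common.*

**Proof:** Use primes for the second hole. Let $g$ be the difference of the two row lines, viewed as affine functions, and let $b$ be its absolute slope. For a common strip, $f-f'=\nu g$, where $\nu$ is the vertical component of the strip's unit normal.

Always $\theta\le2$. After discarding one strip we may assume that $\theta\le1/25$, and hence $1/2\le|\nu|\le1$. If $\theta$ and $\theta'$ differ by a factor of more than $2$, the larger is $\Theta(b)$, which accounts for $O(1)$ strips. So assume they are within a factor of $2$.

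Call an assigned stage of the first hole *fine* if $|x-x'|>\Lambda|X|$. Call it *coarse* if a later assigned stage $(\tilde X,\tilde Y,\tilde Z)$ has $|x-x'|\le|\tilde Z|$. Use the same terms for the second hole. Spans shrink by a factor of at least $\Lambda$ at each good stage, so at most three assigned stages of each hole are neither fine nor coarse. Discard their strips.

*Both stages are fine.* By (4), the zero $v$ of $f$ satisfies $|v-x|\le|X|+1/\theta\le0.03|x-x'|$. Likewise the zero $v'$ of $f'$ is within $0.03|x-x'|$ of $x'$. By symmetry assume $|g(x')|\ge|g(x)|$. Then $b\le2|g(x')|/|x-x'|$, so $|g(v')|=\Theta(|g(x')|)$. Since $\theta|v-v'|=|f(v')|=|\nu g(v')|$, we get $\theta=\Theta(|g(x')|/|x-x'|)$. This accounts for $O(1)$ strips.

*One stage, say the first, is coarse.* By Lemma 4.3, $x'$ lies in the interior of the span of $\tilde Y$. The second position therefore lies in $\tilde Y\subset Z$. If $X'$ were deeper or shallower than $X$, then (4) would make $\theta$ and $\theta'$ differ by a factor of more than $50$. Hence $X'=X$.

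It follows that $|g|\le4$ on the span of $J(X)$, whereas $|g|>9$ at $x$ or at $x'$. Therefore
$$5/|X|\le b\le8/|Y|<5/|Z|,$$
and this holds for at most one stage. □

By Lemmas 4.3 and 4.4, the family has at least $s'h/128-O(s'^2)$ strips. This exceeds $k$ when $c_0$ is large. So the first alternative of Lemma 4.1 holds and gives a certificate of size $(k/\varepsilon)^{O(h)}$. If $s>\sqrt k$, we use only $\lceil\sqrt k\rceil$ of the spares.

**Theorem 4.5** *For $1\le s\le k$, $f_2(\varepsilon,k,s)\le(k/\varepsilon)^{O(k/s+\sqrt k+\log(1/\varepsilon))}$.*

## 5 Streaming Algorithms

The threshold also applies to algorithms that keep arbitrary summaries. Let a finite planar set $P$ be known in advance, and let a subset of it arrive as a stream. The *$\beta$-gap problem* is to distinguish, with probability $2/3$, inputs that can be covered by $k$ strips of width $1$ from inputs that cannot be covered by $\beta k$ strips of width $1+\varepsilon$. We count passes and bits of memory, but not running time.

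**Theorem 5.1** *The $2$-gap problem can be solved with passes and memory polynomial in $k$, $1/\varepsilon$, and $\log|P|$. For every fixed $1\le\beta<2$, the $\beta$-gap problem cannot.*

**Proof:** For the lower bound take the set of Theorem 3.5 and $\varepsilon=(\log k)^{-24}$. Two players hold sets $I_1,I_2\subseteq[N]$, and player $a$ streams $P\setminus\bigcup_{i\in I_a}U_i$. If $I_1$ and $I_2$ are disjoint, the input is $P$. Otherwise it lies in some $P\setminus U_i$. Set disjointness requires $\Omega(N)$ bits of randomized communication [10], so the product of passes and memory is $\Omega(N)$.

For the upper bound we use Clarkson's reweighting [5], as in [2]. Let $\mu$ be the bound of Theorem 4.2, and start with unit weights. Draw a weighted sample of polynomial size that is a $1/(4\mu)$-net with probability at least $1/2$. Reject if the sample has no cover by $k$ unit strips. Otherwise take a canonical such cover. If it misses at most a $1/(4\mu)$ fraction of the weight, double the weights of the missed points, and repeat in either case. Each attempt takes $O(1)$ passes, since the weights can be recomputed from the stored samples.

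On a negative input, no $k$ unit strips cover its $(\varepsilon,k,k)$-certificate. After $a$ doubling rounds we therefore have $2^{a/\mu}\le|P|(1+1/(4\mu))^a$, so $a\le2\mu\log|P|$. Accept once this number of rounds is exceeded. A positive input is never rejected, and $O(\mu\log|P|)$ attempts suffice with probability $2/3$. □

Two questions remain open. Our construction needs $1/\varepsilon$ to grow polylogarithmically with $k$, and we do not know whether Theorem 3.5 holds for constant $\varepsilon$. Also, for $s=\lfloor k/2\rfloor$ and $\varepsilon=(\log k)^{-24}$, our bounds place $\log f_2(\varepsilon,k,s)$ only between $\Omega((\log k/\log\log k)^2)$ and $O(\sqrt k\log k)$.
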